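# The Time Dependent Traveling Salesman Polytope: Layered Subtour Facets and Triangle Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abeledo, Fukasawa, Pessoa and Uchoa proved that lifted subtour elimination constraints define facets of the Time Dependent Traveling Salesman polytope. Such a constraint forces a tour to meet a node set $S\times T$ of the layered graph, where $S$ is a set of cities and $T$ consists of the first or the last $n-|S|+1$ positions. For $n\ge10$ and $3\le|S|\le n-3$, we determine exactly which sets $T$ of that size yield a facet. The answer does not change when a sparse set of nodes is added at interior positions of $T$, and almost all such sets qualify when $T$ is a long interval. A companion theorem on admissible flow constraints over sparse sets gives $(1-o(1))2^{(n-1)(n-2)}$ distinct facets within a class of cuts that is separable in polynomial time. Finally, for $n\ge10$ we characterize the facet-defining triangle clique constraints. The conjecture that all of them define facets is false, but it has only polynomially many exceptions.

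## 1 Introduction

In the Time Dependent Traveling Salesman Problem (TDTSP), the cost of moving between two cities varies with the position of the move in the tour. The formulation of Picard and Queyranne [8] represents tours as paths in a layered graph. The convex hull $P(n)$ of these paths was studied by Abeledo, Fukasawa, Pessoa and Uchoa [1]. They obtained three families of facets, with at most $2^{n+1}+O(n^3)$ members in total. For $n\ge10$, we place each family inside a much larger class and give a necessary and sufficient facet condition for that class.

- **Lifted subtour elimination constraints** [1, Theorem 9] require a visit to $S$ during an initial or a final interval of $n-|S|+1$ positions, where $3\le|S|\le n-3$. Our main result, Theorem 7, treats every position set of this size. It also allows the cut to be enlarged by a sparse set of nodes at interior positions. A single set $S$ with $m=n-|S|\to\infty$ then yields $(1-o(1))2^{m(m-1)}$ facets instead of two.
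- **Admissible flow constraints** were shown to define facets in the 2-cycle case [1, Theorem 5]. Theorem 5 below gives the exact dimension of the face whenever the entering arcs leave one city, and the node set is sparse and avoids that city and the two extreme positions.
- **Triangle clique constraints** were shown to define facets in the alternating case [1, Theorem 12], and were conjectured to do so always. Theorem 9 below decides the question for every triangle clique, and the conjecture turns out to be false.

Miranda-Bront, Méndez-Díaz and Zabala [6] found further facets by lifting cycle inequalities, and White [11] obtained facets of the monotone relaxation. Directed cuts in layered graphs are an established modeling device; see [4] and, for the TDTSP, [3]. The cuts of [1] were adapted to time-expanded graphs in [5]. Closest to Section 4 is the algorithm of Soulignac [10], which generalizes lifted subtour elimination constraints to arbitrary cyclic intervals of positions. Thus neither layered cuts nor the idea of moving the interval is new here. Our contribution is the facet characterizations, which to our knowledge are new. They do not cover $n\le9$ or node sets that fail the sparsity assumptions.

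Section 2 develops the tools. Sections 3, 4 and 5 treat admissible flow, subtour and triangle clique constraints. The proof of Theorem 7 is in the Appendix. No proof relies on computation.

## 2 Preliminaries

Throughout, $n\ge10$, and $N=\{1,\dots,n\}$ indexes both cities and positions. Two positions are *adjacent* if they differ by one. The graph $G(n)$ has a node $(u,p)$ for each city $u$ and position $p$; this node is a *copy* of $u$. For $u\ne v$ and $1\le t<n$, the arc $(u,v,t)$ of *layer* $t$ goes from $(u,t)$ to $(v,t+1)$. An *s-path* is a path $(v_1,1),\dots,(v_n,n)$ with distinct cities, and $P(n)$ is the convex hull of the arc incidence vectors $x=(x^t_{u,v})$ of s-paths. The indicator $y_{u,p}$ of $v_p=u$ is a sum of variables of arcs at $(u,p)$. Expressions such as $x(E)$ and $y(X)$ denote sums.

A *linear function* is a function on s-paths of the form
$$g=\sum_t c_t(v_t,v_{t+1}).$$
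Constants are linear functions. The coefficients $c$ are not unique: for instance, we may add the flow conservation equation of a node $(u,p)$ with $1<p<n$. An s-path is *tight* for a valid inequality if it attains equality. The codimension of a nonempty face equals the dimension of the space of linear functions that vanish on its s-paths. Hence an inequality with nonzero slack function defines a facet exactly when every linear function vanishing on the tight s-paths is a multiple of the slack.

For sets $A,B$ of cities, call $c_t$ *additive* on $A\times B$ if $c_t(u,v)=\alpha(u)+\beta(v)$ for some $\alpha,\beta$ and all distinct $u\in A$, $v\in B$. For four distinct cities, put
$$\Delta_t(u,u';v,v')=c_t(u,v)-c_t(u',v)-c_t(u,v')+c_t(u',v').$$

**Lemma 1** *If $A=B=\{i,j,k\}$, then $c_t$ is additive on $A\times B$ if and only if*
$$c_t(i,j)+c_t(j,k)+c_t(k,i)-c_t(j,i)-c_t(k,j)-c_t(i,k)=0.\tag{1}$$
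*In all other cases, it is additive if and only if $\Delta_t$ vanishes for all distinct $u,u'\in A$ and $v,v'\in B$.*

**Proof** View $c_t$ as a weighting of the edges of a bipartite graph with sides $A$ and $B$. It is additive exactly when its alternating sum on every cycle is zero, and it suffices to check chordless cycles. Each vertex has at most one non-neighbor on the other side, so chordless cycles have length 4 or 6. Any vertex outside a chordless 6-cycle is adjacent to three of its vertices and splits it into three 4-cycles. ∎

We use a standard exchange argument; see [2] for related identities for the quadratic assignment polytope. Suppose that
$$q\notin\{t,t+1,t+2\},\qquad q'\notin\{t-1,t,t+1\},\qquad |q-q'|\ge2.\tag{2}$$
Place $u,u'$ on $\{t,q\}$ and $v,v'$ on $\{t+1,q'\}$ in all four ways, keeping the other cities fixed. Only layer $t$ joins these two sets of positions. The alternating sum of $g$ over the four s-paths is therefore $\Delta_t(u,u';v,v')$. We call this the *exchange identity*. In particular, $\Delta_t$ is determined by the function $g$.

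**Definition 1** *For a node set $W$, let $b(W)$ be the largest value of $|A|+|B|$ over nonempty rectangles $A\times B\subseteq W$, with $b(\emptyset)=0$. A set $W\subseteq N\times T$ is* sparse in $T$ *if $b(W)\le|T|-4$ and, for any two cities, there are at least six positions of $T$ at which neither has a copy in $W$.*

The Frobenius–König theorem [9] gives the following.

**(FK)** If $\ell\ge b(W)$, then any $\ell$ cities can be placed on any $\ell$ positions without using a node of $W$.

**Lemma 2** *Let $M$ be a set of cities and $T$ a set of positions with $|M|=|T|$. Let $W\subseteq M\times T$ be sparse in $T$, and put $F_p=\{u\in M:(u,p)\notin W\}$. Fix a placement of $N\setminus M$ on $N\setminus T$, and let $\Pi$ consist of the s-paths that extend it and avoid $W$.*

*(a) If $g$ vanishes on $\Pi$, then $c_t$ is additive on $F_t\times F_{t+1}$ whenever $t,t+1\in T$.*

*(b) If $\sum_{p\in T}\varphi_p(v_p)$ is constant on $\Pi$, then there are $\mu,\nu$ with $\varphi_p(u)=\mu_u+\nu_p$ for all $p\in T$ and $u\in F_p$.*

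*(c) If $M=T=N$ and $g$ vanishes on $\Pi$, then $g$ is* supported at $W$: *its coefficients can be chosen to vanish on all arcs with no end in $W$.*

**Proof** Sparsity implies $|F_p|\ge5$ for all $p\in T$.

(a) Take distinct $u,u'\in F_t$ and $v,v'\in F_{t+1}$. At least three positions $q\in T\setminus\{t,t+1,t+2\}$ have $u,u'\in F_q$. At least three positions $q'\in T\setminus\{t-1,t,t+1\}$ have $v,v'\in F_{q'}$. Two sets of three integers always supply a pair with $|q-q'|\ge2$. Place the other $|T|-4$ cities by (FK). The exchange identity gives $\Delta_t=0$, and Lemma 1 applies.

(b) By (FK), each node of $(M\times T)\setminus W$ lies on a member of $\Pi$. The average assignment matrix of $\Pi$ is thus positive on all these nodes. By Birkhoff's theorem [9], the affine hull of the assignment matrices, in these coordinates, is defined by the row and column sum equations. So $\varphi$ is a combination of their left-hand sides.

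(c) By (a), $g$ is the sum of $\sum_{(u,p)\notin W}\varphi_p(u)y_{u,p}$, for some $\varphi$, and a function supported at $W$. Each $y_w$ with $w\in W$ is supported at $W$. By (b), we may therefore replace the first summand by $\sum_{u,p}(\mu_u+\nu_p)y_{u,p}$. This is a constant, and evaluation on $\Pi$ shows that it is zero. ∎

Now partition the cities into *classes*. The *word* of an s-path is the sequence of the classes of its cities. A word is *null* for $g$ if $g$ vanishes on every s-path with that word. The *block* $(t,K,K')$ is the restriction of $c_t$ to $K\times K'$, where $K,K'$ are classes. Blocks involving a singleton class are always additive.

**Lemma 3** *Suppose that a null word $\omega$ has class $K$ at $t$ and class $K'$ at $t+1$. The block $(t,K,K')$ is additive in each of the following cases.*

*(a) $K\ne K'$, both have at least three cities, and $|K|+|K'|\ge8$.*

*(b) $K=K'$, and $\omega$ has $K$ at two nonadjacent positions outside $\{t,t+1\}$. This always holds if $|K|\ge5$.*

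*(c) $K=K'$, $|K|\ge3$, and $(t',K,K)$ is additive for every other layer $t'$ at which $\omega$ reads $KK$.*

**Proof** (a) The $K$-positions outside $\{t,t+2\}$ and the $K'$-positions outside $\{t-1,t+1\}$ form two nonempty disjoint sets with at least four elements in total. A complete bipartite subgraph of a path has at most three vertices, so some pair $q,q'$ satisfies (2). Apply the exchange identity and Lemma 1.

(b) Any two positions outside $\{t,t+1\}$ can be named $q,q'$ so that $q\ne t+2$ and $q'\ne t-1$. Conclude as in (a).

(c) If $|K|\ge4$, name two other $K$-positions as in (b). If they are adjacent, the exchange identity gains one term $\pm\Delta_{t'}$, which is zero by assumption. If $|K|=3$, sum $g$ over the six arrangements of $K$, with the signs of the permutations. Only the layers reading $KK$ survive, each contributing the left-hand side of (1) up to sign. Hence (1) holds at layer $t$. ∎

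A *local weight* $d(p,\omega)$ is the sum of a term determined by $p$ and the class at $p-1$, and a term determined by $p$ and the class at $p+1$. A class $K$ is *rigid* for a set $\Omega$ of words if every local weight that is constant on the $K$-positions of each single word of $\Omega$ is a constant function.

**Lemma 4** *Suppose that all blocks of $g$ are additive, and that every class with more than one city is rigid for some set of null words. Then the coefficients of $g$ can be chosen constant on each block.*

**Proof** Additivity gives $g=\sum_p d_{v_p}(p,\omega)$, with one local weight $d_u$ for each city $u$. Let $u,u'\in K$ and $d=d_u-d_{u'}$. Swapping $u$ and $u'$ at positions $p,q$ changes $g$ by $\pm(d(p,\omega)-d(q,\omega))$. So $d$ is constant on the $K$-positions of each null word. By rigidity $d$ is constant, and the swap never changes $g$. Now average the coefficients over all relabelings that preserve the classes. ∎

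## 3 Admissible Flow Constraints

Fix a city $i$, a node set $W\subseteq(N\setminus\{i\})\times\{2,\dots,n-1\}$, and a nonempty set $E$ of arcs from copies of $i$ into $W$. Following [1], an arc leaving $W$ is *admissible* if, on some s-path, it is the first arc to leave $W$ after an arc of $E$. Let $C$ be the set of admissible arcs. The corresponding Admissible Flow Constraint (AFC) is
$$x(E)\le x(C).\tag{3}$$

Let $D$ be the set of arcs from copies of $i$ into $W$ that are not in $E$ and lie on no tight s-path. Let $\mathcal H$ be the bipartite graph on $E\cup C$ in which $e\in E$ and $a\in C$ are joined if some tight s-path contains both.

**Theorem 5** *If $n\ge10$ and $W$ is sparse in $N$, then the codimension of the face defined by (3) is $|D|$ plus the number of components of $\mathcal H$. In particular, (3) defines a facet of $P(n)$ if and only if $D=\emptyset$ and $\mathcal H$ is connected.*

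**Proof** Let $g$ vanish on the tight s-paths. All s-paths avoiding $W$ are tight, so $g$ is supported at $W$ by Lemma 2(c).

By (FK), a path of at most four nodes with distinct cities extends to an s-path with no further node in $W$. We describe such s-paths by the short path alone. Below, $w,w'$ are nodes of $W$, the symbol $i$ stands for a copy of $i$, and $f,f'$ are nodes outside $W$ that are not copies of $i$. Each position has at least four nodes of the last kind, so the required choices exist.

The path $(f,w,i)$ is tight, and hence $c(f,w)=-c(w,i)$. Adding a multiple of flow conservation at each $w$, we make all these coefficients zero. The tight path $(f,w,w',i)$ then gives $c(w,w')=0$. If $(w,f')\notin C$, the tight path $(f,w,f')$ gives $c(w,f')=0$. An arc $(i,w)\notin D\cup E$ lies on a tight s-path. That path has no arc of $E$, and therefore none of $C$, so $c(i,w)=0$.

Thus $c$ vanishes outside $D\cup E\cup C$. A tight s-path uses either no arc of this set, or exactly one arc of $E$ and one of $C$. So a vector with this support vanishes on all tight s-paths exactly when $c_e+c_a=0$ for every edge $ea$ of $\mathcal H$. The solutions form a space of the claimed dimension.

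Finally, different solutions give different functions. Indeed, if such a vector gives the zero function, the paths $(f,w,f')$ show that it vanishes on $C$. Any s-path through an arc of $D\cup E$ then shows that it vanishes on that arc. ∎

When $E=\{e\}$, the AFC is called *unitary*. The $r$-cycle elimination constraints of [1] are the unitary AFCs with $e=(i,u_1,t)$ and $W=\{(u_1,t+1),\dots,(u_{r-1},t+r-1)\}$, where the cities are distinct and $t+r\le n$.

**Corollary 6** *Let $n\ge10$ and let $W$ be sparse in $N$.*

*(a) If $E$ contains all arcs from copies of $i$ into $W$, then (3) defines a facet if and only if $W$ induces a weakly connected subgraph of $G(n)$.*

*(b) If $|E|=1$, then (3) defines a facet if and only if each arc of $C$ lies on a tight s-path.*

*(c) Every $r$-cycle elimination constraint defines a facet.*

**Proof** (a) Here $D=\emptyset$, and $C$ consists of all arcs $(w,f)$. The paths $(i,w,f)$ and $(i,w,w',f)$ are tight. Conversely, the two arcs of an edge of $\mathcal H$ enter and leave the same component of $W$. So $\mathcal H$ and $W$ have equally many components.

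(b) Let $e=(i,j,t)$. Delete from $W$ all nodes that no s-path reaches from $e$ while staying in $W$. This preserves $C$ and sparsity. Now $(j,t+1)$ is the only copy of $j$ in $W$. For every other $w\in W$, the path $(i,w,j)$ is tight, so $D=\emptyset$. Since a tight s-path through an arc of $C$ contains $e$, the claim follows.

(c) The set $W$ has $b(W)=2$ and is sparse. Given an admissible arc $(u_k,v,t+k)$, place $i,u_1,\dots,u_k,v$ starting at position $t$. If at least two positions remain, fill them by (FK). If just one remains, it is $1$ or $n$, where $W$ has no node. The resulting s-path is tight, and (b) applies. ∎

Part (c) was conjectured in [1]. It is closely related to the lifted cycle facets of [6], and we claim no priority for it.

## 4 Lifted Subtour Elimination Constraints

For a node set $X$, let $A(X)$ be the set of arcs with both ends in $X$. The linear function $\rho_X=y(X)-x(A(X))$ counts the maximal runs of consecutive nodes of an s-path in $X$. If $|S|+|T|=n+1$, every s-path meets $S\times T$. We obtain the valid *layered subtour elimination constraint*
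$$\rho_X\ge1,\qquad X\supseteq S\times T.\tag{4}$$
The two lifted subtour elimination constraints of [1] for a set $S$ are the cases $X=S\times T$ with $T=\{1,\dots,n-|S|+1\}$ and $T=\{|S|,\dots,n\}$.

Write $U=N\setminus S$ and $R=N\setminus T$, and let $T^\circ=\{p:p-1,p,p+1\in T\}$ be the set of *interior* positions.

**Theorem 7** *Let $n\ge10$, $3\le|S|\le n-3$ and $|T|=n-|S|+1$. Let $W\subseteq U\times T^\circ$ be either empty, or sparse in $T$ with $b(W)\le|T^\circ|-3$. Then (4) with $X=(S\times T)\cup W$ defines a facet of $P(n)$ if and only if the following three conditions hold.*

*(T1) Every position of $T$ is adjacent to another position of $T$.*

*(T2) If $R$ contains two consecutive positions, then $T$ contains three.*

*(T3) $R$ is not of the form $\{r,r+3\}$.*

The proof is in the Appendix. Every interval $T$ satisfies the three conditions, so for $n\ge10$ the theorem contains the facet statement of [1, Theorem 9].

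The case $S=\{i\}$, $T=N$ is covered by Section 3. In Corollary 6(a), the slack $x(C)-x(E)$ equals $\rho_X-1$ for $X=(\{i\}\times N)\cup W$. We count the facets in both cases together.

**Theorem 8** *Let $|S|=1$ or $|S|\ge3$, let $m=n-|S|$, and let $T$ be an interval of $m+1$ positions. As $m\to\infty$, all but an $o(1)$ fraction of the $2^{m(m-1)}$ sets $W\subseteq U\times T^\circ$ give pairwise distinct facets (4), where $X=(S\times T)\cup W$.*

**Proof** Choose $W$ uniformly at random in the $m\times(m-1)$ array $U\times T^\circ$. By Chernoff's bound, with probability $1-o(1)$, each row and column contains between $0.4m$ and $0.6m$ nodes of $W$, and any two rows both avoid $W$ in at least $m/5$ columns. The probability that $W$ contains a square rectangle of side $\lceil m/10\rceil$ is at most $4^m2^{-m^2/100}$. Consider the sets with the former properties and no such square.

These sets have $b(W)\le0.7m$, so they meet the sparsity assumptions for large $m$. They are connected, because two consecutive columns with at least three nodes each induce a connected graph. Theorem 7 or Corollary 6(a) therefore gives a facet.

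A facet determines its slack function up to a positive factor, and hence determines where $\Delta_t$ vanishes. Let $\chi_t(u)$ indicate whether $(u,t)\in X$. For $\rho_X-1$ we have
$$\Delta_t(u,u';v,v')=-\bigl(\chi_t(u)-\chi_t(u')\bigr)\bigl(\chi_{t+1}(v)-\chi_{t+1}(v')\bigr).$$
Each interior position has at least three nodes in $X$ and three outside it. So for $t,t+1\in T^\circ$, we have $\chi_t(u)\ne\chi_t(u')$ exactly when some $\Delta_t(u,u';v,v')$ is nonzero, and likewise for $\chi_{t+1}$. Since these indicators equal one on $S$, the facet determines $W$. ∎

Add a source joined to each node $(u,1)$ by an arc of capacity $y_{u,1}$, and give the other arcs capacities $x$. For a nonnegative flow $x$, the value $\rho_X$ is the capacity entering $X$. For fixed $S$ and $T$, one minimum cut computation thus separates all constraints (4). In particular, $n$ such computations separate the class with $|S|=1$, which contains at least $(1-o(1))2^{(n-1)(n-2)}$ distinct facets.

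## 5 Triangle Clique Constraints

Let $|S|=3$, and let $\mathcal V$ be the set of arcs with both cities in $S$. Two of these arcs lie on a common s-path exactly when they are $(i,j,t)$ and $(j,k,t+1)$ with $S=\{i,j,k\}$. We then call them *compatible*; the first is the *predecessor* of the second, and the second is the *successor* of the first. The compatibility graph on $\mathcal V$ consists of six disjoint paths with $n-1$ vertices each. Every maximal independent set $\mathcal I$ of this graph gives a Triangle Clique Constraint [7, 1]
$$x(\mathcal I)\le1.\tag{5}$$

**Definition 2** *An arc $a=(i,j,t)\in\mathcal V$* misses *the third city of $S$, and $L(a)=N\setminus\{t-1,t,t+1,t+2\}$. A node $(k,p)\in S\times N$ is* anchored *if $p\in L(a)$ for some $a\in\mathcal I$ missing $k$. An arc of $\mathcal V$ is* pinched *if it has both a predecessor and a successor in $\mathcal I$. Let $\Gamma$ be the undirected graph on $S\times N$ whose edges are the pinched arcs.*

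**Theorem 9** *If $n\ge10$, then (5) defines a facet of $P(n)$ if and only if every component of $\Gamma$ contains an anchored node.*

**Proof** Each set $L(a)$ has at least six elements, and any two of these sets intersect. By maximality, $\mathcal I$ has an arc in a layer at most $2$ and an arc in a layer at least $n-2$. The sets $L(a)$ of these two arcs cover $N$. Arcs of layer 1 are never pinched, so each node $(k,1)$ is isolated in $\Gamma$.

We first consider functions
$$g=\gamma_0+\sum_{w\in S\times N}\varphi(w)y_w+\sum_{a\in\mathcal V}\gamma_ax_a\tag{6}$$
with $\varphi=0$ on the anchored nodes. A tight s-path contains an arc $a\in\mathcal I$. The missing city either lies in $L(a)$, and so on an anchored node, or is attached to $a$ by a compatible arc. Thus $g$ vanishes on all tight s-paths exactly when every arc $a=(w,w')\in\mathcal V$ satisfies
$$\gamma_a=\begin{cases}-\gamma_0-\varphi(w)-\varphi(w')&\text{if }a\in\mathcal I,\\ -\varphi(w')&\text{if $a$ has a predecessor in }\mathcal I,\\ -\varphi(w)&\text{if $a$ has a successor in }\mathcal I.\end{cases}\tag{7}$$
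By maximality, some case applies to each arc. Two cases apply exactly for the pinched arcs. So (7) is solvable if and only if $\varphi$ is constant on each component of $\Gamma$.

*Necessity.* Let $Q$ be a component without anchored nodes. Take $\gamma_0=0$, let $\varphi$ be the indicator of $Q$, and solve (7). Since the nodes at position 1 are isolated, there are a city $k$ and adjacent positions $p,p'$ with $(k,p)\in Q$ and $(k,p')\notin Q$. Put the other two cities of $S$ at distance at least two from $p$, from $p'$ and from each other. Placing $k$ at $p$ or at $p'$ gives two s-paths with slack 1 and different values of $g$. Hence $g$ is not a multiple of the slack.

*Sufficiency.* Let $g$ be any linear function vanishing on the tight s-paths. Take as classes $U=N\setminus S$ and the three singletons of $S$. The words of tight s-paths are null. Every $t<n$ belongs to some $L(a)$ with $a\in\mathcal I$, so some tight word reads $UU$ at layer $t$. By Lemma 3(b), all blocks are additive.

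To show that $U$ is rigid, let
$$d(p)=\delta_p+\sum_{|q-p|=1}\ \sum_{k\in S}\kappa_k(p,q)\,y_{k,q}$$
be constant on the $U$-positions of each tight word. For $a\in\mathcal I$, place the missing city first at $\min L(a)$ and then at $\max L(a)$. This shows that $\delta$ is constant on $L(a)$ without its first two elements, and also on $L(a)$ without its last two. So $\delta$ is constant on $L(a)$, and hence on $N$. We may assume $\delta=0$. In a tight word, the cities of $S$ and their neighbors occupy at most seven positions. Therefore $d=0$ on all $U$-positions of all tight words.

We prove that $\kappa_k(q+1,q)=0$; the proof for $\kappa_k(q-1,q)$ is its mirror image.

1. Suppose that $(k,q)$ is the head of an arc of $\mathcal I$. Use that arc and place the missing city outside $\{q+1,q+2\}$. Then $0=d(q+1)=\kappa_k(q+1,q)$. Symmetrically, $\kappa_k(q-1,q)=0$ if $(k,q)$ is the tail of an arc of $\mathcal I$.
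2. Suppose that $(k,q)$ is anchored by $(i,j,t)\in\mathcal I$. Use this arc and this node. Then $d(q+1)=\kappa_k(q+1,q)$, except when $t=q+2$. In that case the additional term $\kappa_i(q+1,q+2)$ is zero by case 1.
3. Otherwise, by hypothesis, $(k,q)$ is an end of a pinched arc. If it is the tail, case 1 applies. If it is the head, the pinched arc and its predecessor give a tight word with $d(q+1)=\kappa_k(q+1,q)$.

Thus $U$ is rigid. By Lemma 4, the coefficients of $g$ can be taken constant on blocks. The sum of the variables in any block is of the form (6), and hence so is $g$.

For $a\in\mathcal I$ missing $k$, moving $k$ within $L(a)$ shows that $\varphi(k,\cdot)$ is constant there. These sets intersect pairwise, so $\varphi$ is constant on the anchored copies of $k$. Using $\sum_py_{k,p}=1$, we make this constant zero. Now (7) and the hypothesis give $\varphi=0$, and $g=\gamma_0(1-x(\mathcal I))$. The slack is nonzero on s-paths with no arc of $\mathcal V$, so (5) defines a facet. ∎

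For the alternating sets of [1], which contain all arcs of $\mathcal V$ in every second layer, all nodes are anchored. This recovers the facet statement of [1, Theorem 12] for $n\ge10$.

**Corollary 10** *For every $n\ge10$, some triangle clique constraint does not define a facet, although its arcs form a maximal pairwise incompatible set in all of $G(n)$. For each $S$ there are $\Theta(\psi^{6n})$ triangle clique constraints, where $\psi$ is the real root of $\psi^3=\psi+1$ and $\psi^6\approx5.40$. All but $n^{O(1)}$ of them define facets.*

**Proof** Fix $k\in S$, and let $\mathcal I$ consist of the arcs of $\mathcal V$ that

- enter $k$ in layers $1,2,3,n-1$,
- leave $k$ in layers $1$ and $6,\dots,n-1$, or
- miss $k$ in layers $3,4,5,6$.

Along each compatibility path, the arcs cyclically enter, leave and miss $k$. From this one reads off that $\mathcal I$ is independent and maximal. The node $(k,5)$ is not anchored and lies on no pinched arc, so (5) does not define a facet.

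All other nodes are anchored, so all arcs between them and $U$ lie on tight s-paths. The arcs between $(k,5)$ and $U$ do too, by using an arc missing $k$ in layer 3 or 6. Arcs within $U$ lie on tight s-paths because the sets $L(a)$ cover $N$. Hence no arc of $G(n)$ can be added to $\mathcal I$.

In general, a maximal independent set of a compatibility path starts in layer 1 or 2, advances by steps of length 2 or 3, and ends in layer $n-2$ or $n-1$. There are $\Theta(\psi^n)$ choices on each of the six paths.

If (5) does not define a facet, some node $(k,p)$ is not anchored. Then all arcs of $\mathcal I$ missing $k$ lie in the layers $p-2,\dots,p+1$. On each path, the three missing cities correspond to the three residues of the layer modulo 3. A stretch containing two steps of length 2 meets all three residues. So at most one such step lies entirely on each side of those four layers. Each path therefore has a bounded number of steps of length 2, which leaves $n^{O(1)}$ possibilities. ∎

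## Appendix

### Proof of Theorem 7

Since $|R|=|S|-1$, an s-path with $\ell$ cities of $S$ in $T$ has $\ell-1$ cities of $U$ in $R$. Also, $X$ has no node at a position of $R$.

### Proof that the conditions are necessary

Suppose that $p\in T$ has no neighbor in $T$. A tight s-path with a city of $S$ at $p$ has $\ell=1$, so it has only cities of $S$ in $R$. Thus no tight s-path uses an arc with $S$ at $p$ and $U$ at a neighbor of $p$. If (T2) fails, every tight s-path has $\ell\le2$, so it uses no arc with both cities in $U$ and both positions in $R$. In either case, at least two arc variables of one layer vanish on the face. They are linearly independent functions, so the face is not a facet.

Suppose that $R=\{r,r+3\}$. Writing $x^t(K,K')$ for the sum of the variables of a block, let
$$g=x^{r+1}(S,S)-x^r(U,S)-x^{r+2}(S,U).$$
If a tight s-path has no city of $S$ in $\{r+1,r+2\}$, all three terms vanish. If it has one, then $\ell=1$, both $r$ and $r+3$ carry $S$, and again all terms vanish. If it has two, then $\ell=2$, exactly one of $r,r+3$ carries $U$, and $g=0$.

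The function $g$ is nonzero on paths reading $USU$ at $r,r+1,r+2$. It vanishes on a path with $S$ at $r$, at $r+1$ and at a position outside $\{r,\dots,r+3\}$, and that path is not tight. So $g$ is not a multiple of the slack. ∎

### Proof of sufficiency when $W=\emptyset$

Assume (T1)–(T3), and take $S$ and $U$ as classes. A tight word is described by a pair $(J,H)$, where $J\subseteq T$ is a nonempty interval, $H\subseteq R$ and $|H|=|J|-1$. Class $S$ occupies $J\cup(R\setminus H)$, and class $U$ occupies $(T\setminus J)\cup H$. Let $\Omega$ be the set of these words with $|J|\le3$. We prove a slightly stronger statement, which is needed for general $W$.

**Lemma 11** *If all words of $\Omega$ are null for $g$, then $g$ is a multiple of $\rho_{S\times T}-1$.*

**Proof** A *link* is a pair of consecutive positions of $T$. Let $\mathcal B$ be the bipartite graph that joins a link to a position $r\in R$ when $r$ is adjacent to neither position of the link.

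*Step 1: there are at least three links, and $\mathcal B$ is connected.* Let $T$ have $a$ links and $j$ maximal intervals. Then $a+j+|R|=n$ and $j\le|R|+1$, and (T1) gives $j\le a$. The non-edges between the two sides of $\mathcal B$ form disjoint paths, running from left to right.

If $|R|=2$, then $a\ge5$. At most four links are adjacent to a position of $R$, so some link is joined in $\mathcal B$ to both positions. By (T3), every link is joined to at least one. So $\mathcal B$ is connected.

Let $|R|\ge3$. If $a\le2$, then $|T|\ge4$ forces $a=j=2$. Then $R$ has at least six positions in at most three intervals, contradicting (T2). So $a\ge3$, and $2a+|R|\ge10$ yields $a+|R|\ge7$. No vertex of $\mathcal B$ is isolated, since each has at most two non-neighbors on the other side. If $\mathcal B$ were disconnected, its non-edges would therefore contain two complete bipartite graphs, with nonempty sides, covering all vertices. Each would have at most three vertices, a contradiction.

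In particular, $T$ is an interval if $|T|=4$. Using an interior position in that case, and counting neighbors if $|T|\ge5$, we obtain:

$(*)$ For any two positions of $R$, some position of $T$ is adjacent to neither.

*Step 2: all blocks are additive.* Every pair of classes occurs at every layer in some word of $\Omega$:

- For a layer within $T$, take $J$ to be a suitable single position or the link itself.
- For a layer joining $p\in T$ and $r\in R$, take $|J|=1$ to put $S$ at $r$. To put $U$ at $r$, take $H=\{r\}$ and a link $J$. In both cases $J$ can be chosen to contain or to avoid $p$.
- For a layer within $R$, take $H$ to be the appropriate subset of its two positions, using (T2) if $|H|=2$.

By Lemma 3(a) and (b), only the blocks $(t,K,K)$ with $|K|\in\{3,4\}$ remain. Call $R$ the *home* of $S$, and $T$ the home of $U$. We use induction on the number of positions of $\{t,t+1\}$ outside the home of $K$.

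Suppose that this number is zero.

- If $K=S$ and $|S|=3$, use $(*)$ to choose $J=\{p\}$ not adjacent to $R$, and apply Lemma 3(c).
- If $K=S$ and $|S|=4$, choose $J=\{p\}$ not adjacent to the third position of $R$, and apply Lemma 3(b).
- If $K=U$ and $|U|=4$, let $J$ be the middle one of the three other positions of $T$, and apply Lemma 3(b).
- If $K=U$ and $|U|=3$, then $T$ is an interval. Apply Lemma 3(c) to the words reading $UUSU$, $USUU$ and then $SUUU$ on $T$.

Suppose that the number is one, so the layer joins $p\in T$ and $r\in R$. For $K=S$, take $J=\{p\}$. For $K=U$, take $H=\{r\}$ and a link $J$ that avoids $p$ and contains the other neighbor of $r$, if that neighbor lies in $T$. By (T1) these choices are possible and put all other layers reading $KK$ within the home of $K$. Lemma 3(c) applies.

If the number is two, take $J=\{t,t+1\}$ for $K=S$, and $H=\{t,t+1\}$ for $K=U$. All other layers reading $KK$ have been treated, and Lemma 3(c) applies again.

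For the remaining steps, let $z_p=1$ if the class at $p$ is away from its home, and $z_p=0$ otherwise. In the word $(J,H)$, the vector $z$ is the indicator of $J\cup H$. A local weight has the form
$$d(p)=\delta_p+\sum_{|q-p|=1}\kappa(p,q)z_q.$$

*Step 3: $U$ is rigid for $\Omega$.* Suppose that $d$ is constant on $(T\setminus J)\cup H$ in each word of $\Omega$. Let $t_1<\dots<t_{|T|}$ be the positions of $T$. The word with $J=\{t_1\}$ shows that $\delta$ is constant on $t_3,\dots,t_{|T|}$. Symmetrically, it is constant on $t_1,\dots,t_{|T|-2}$. So it is constant on $T$ if $|T|\ge5$.

If $|T|=4$, take $r\in R$. By reflection we may assume that $r$ is not adjacent to $t_4$. The words $(\{t_2,t_3\},\{r\})$ and $(\{t_3,t_4\},\{r\})$ both have $d(r)=\delta_r$. Comparing $d(t_1)$ in them gives $\kappa(t_1,t_2)=0$. Then $J=\{t_2\}$ gives $\delta_{t_1}=\delta_{t_4}$. In all cases we may subtract a constant so that $\delta=0$ on $T$.

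For $J=\{q\}$, some position of $T$ has distance at least two from $q$, so the common value of $d$ is zero. Hence $\kappa(p,q)=0$ for $p,q\in T$.

For a link $J$ and $H=\{r\}$, some position of $T\setminus J$ is not adjacent to $r$, because $|T|\ge5$ or $T$ is an interval. The common value is again zero. Taking $J$ joined to $r$ in $\mathcal B$ gives $\delta_r=0$, and $\kappa(p,r)=0$ for each neighbor $p\in T$ of $r$. Taking $J\ni p$ gives $\kappa(r,p)=0$.

Finally, for adjacent $r,r'\in R$, take $H=\{r,r'\}$ by (T2). The weight vanishes on the nonempty set $T\setminus J$, so $\kappa(r,r')=0$. Thus $d=0$.

*Step 4: $S$ is rigid for $\Omega$.* Suppose that $d$ is constant on $J\cup(R\setminus H)$ in each word of $\Omega$. By $(*)$, the words with $|J|=1$ show that $\delta$ is constant on $R$, say zero. By (T1), each $p\in T$ has at most one neighbor in $R$, while $|R|\ge2$. So the common value for $J=\{p\}$ is zero. This gives $\delta_p=0$, and $\kappa(r,p)=0$ for each neighbor $r\in R$.

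Let the link $J=\{t,t+1\}$ be joined to $r$ in $\mathcal B$. The common value in the word $(J,\{r\})$ equals both $\kappa(t,t+1)$ and $\kappa(t+1,t)$, so it depends only on $J$. It also equals $d(r')$ for each $r'\in R\setminus\{r\}$. This is $\kappa(r',r)$ if $r'$ is adjacent to $r$, and zero otherwise, so the value depends only on $r$. Since $\mathcal B$ is connected, the value is the same number $\theta$ for all edges of $\mathcal B$.

If $R$ has two nonadjacent positions, then $\theta=0$. Otherwise $R$ is an adjacent pair, and we take $|J|=3$ and $H=R$. The middle position of $J$ has weight $2\theta$, while an end of $J$ not adjacent to $R$ has weight $\theta$. Again $\theta=0$. Hence $\kappa$ vanishes on pairs within $T$ and on pairs within $R$.

For adjacent $p\in T$ and $r\in R$, take a link $J\ni p$ and $H=\{r\}$. Then $\kappa(p,r)=d(p)=d(r')=0$ for any $r'\in R\setminus\{r\}$. Thus $d=0$.

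*Step 5: conclusion.* By Lemma 4 and the identity $z(T)-z(R)=1$, we can write
$$g=\sum_p\varphi_pz_p+\sum_t\lambda_tz_tz_{t+1}.$$
The words with $|J|=1$ give $\varphi=0$ on $T$. An edge of $\mathcal B$ between $\{t,t+1\}$ and $r$ gives $\lambda_t=-\varphi_r$. By connectivity, there is a number $\lambda$ such that $\varphi=\lambda$ on $R$ and $\lambda_t=-\lambda$ on all links.

If layer $t$ joins $p\in T$ and $r\in R$, a link $J\ni p$ with $H=\{r\}$ gives $\lambda_t=0$. If $t,t+1\in R$, a word with $H=\{t,t+1\}$ gives $\lambda_t=0$. Therefore
$$g=\lambda\Bigl(z(R)-\sum_{t,t+1\in T}z_tz_{t+1}\Bigr)=\lambda(\rho_{S\times T}-1).\qquad ∎$$

The slack is nonzero on an s-path whose cities of $S$ in $T$ occupy exactly two nonadjacent positions. This proves the theorem for $W=\emptyset$.

### Proof of sufficiency when $W\ne\emptyset$

Let $g$ vanish on the tight s-paths, and put $U_p=\{u\in U:(u,p)\notin W\}$. Sparsity gives $|U_p|\ge4$. For $s\in S$, place $S\setminus\{s\}$ on $R$ in some order. Every extension that avoids $W$ has exactly one node in $X$, so it is tight. Thus Lemma 2 applies with $M=U\cup\{s\}$.

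By part (a) of that lemma, at each link $\{t,t+1\}$ we have $c_t(u,v)=\alpha_t(u)+\beta_t(v)$ on $U_t\times U_{t+1}$. For each $s\in S$, the equations $\Delta_t(u,u';s,v)=0$ show that $c_t(u,s)-\alpha_t(u)$ does not depend on $u\in U_t$. Likewise, $c_t(s,v)-\beta_t(v)$ does not depend on $v\in U_{t+1}$. Moving $\alpha$ and $\beta$ into node terms gives
$$g=\sum_{p\in T}\sum_{u\in U_p}\varphi_p(u)y_{u,p}+\sum_ac'_ax_a.$$
Among the arcs at links with no end in $W$, the coefficient $c'$ is zero if both cities are in $U$. If exactly one city is in $U$, it does not depend on which city of $U$ that is.

Fix $s$ and the placement on $R$. On the extensions avoiding $W$, the arcs at links contribute a function of the position of $s$. The arcs between $T$ and $R$ contribute functions of single cities at positions of $T\setminus T^\circ$. So on these paths $g$ is a constant plus $\sum_{p\in T}\tilde\varphi_p(v_p)$, where $\tilde\varphi_p(u)=\varphi_p(u)$ for $p\in T^\circ$ and $u\in U_p$. By Lemma 2(b), $\varphi_p(u)=\mu_u+\nu_p$ for all such $p$ and $u$.

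Define $g'$ by giving each node $(u,p)\in W$ the coefficient $\mu_u+\nu_p$, and by extending the description of $c'$ above to the arcs with an end in $W$. Then $g-g'$ is supported at $W$. Moreover, $g'$ does not change when the cities of $U$ at interior positions are permuted among themselves.

A word of $\Omega$ has $U$ at no fewer than $|T^\circ|-3\ge b(W)$ interior positions. By (FK), such a permutation turns any s-path with this word into one that avoids $W$. The latter is tight for $X$, and $g'=g=0$ on it. So all words of $\Omega$ are null for $g'$, and Lemma 11 gives $g'=\lambda(\rho_{S\times T}-1)$. Since $\rho_X-\rho_{S\times T}$ is supported at $W$, the function
$$h=g-\lambda(\rho_X-1)$$
is supported at $W$. It also vanishes on all tight s-paths. Let $c$ now denote its coefficients, chosen to be zero on arcs with no end in $W$.

Consider a path of at most four nodes at positions of $T$, with distinct cities, at least one of them in $S$. Enough cities of $U$ remain to fill the rest of $T$. By (FK), the path extends to an s-path with no further node in $X$. The extension is tight if the nodes of the short path that lie in $X$ are consecutive.

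Let $w\in W$; both positions adjacent to that of $w$ lie in $T$. For distinct $s,s'\in S$, the tight path $(s,w,s')$ gives $c(s,w)=-c(w,s')$. As $|S|\ge3$, this value depends on neither $s$ nor $s'$. Adding a multiple of flow conservation at $w$ makes it zero. For nodes $f\notin X$ and $w'\in W$, the tight paths $(s,w,f)$, $(f,w,s)$ and $(s,w,w',s')$ now show that all remaining coefficients vanish. Thus $g=\lambda(\rho_X-1)$.

Finally, a path $(s,f,s')$ with $f\notin X$ at an interior position has $\rho_X\ge2$. The slack is therefore nonzero, and (4) defines a facet of $P(n)$. ∎
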